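\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Binary Choice Forests and the Hypercube Coloring Problem:\\ Certificates of Size $\tilde O(N^{2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Problem definition.} A proper coloring of the hypercube $\{0,1\}^N$ colors every nonzero vertex by the position of one of its ones. Goldwasser, Impagliazzo, Pitassi and Santhanam (2021) proved that under every proper coloring, some vertex with at least $N/2$ ones has block sensitivity $\Omega(\sqrt N)$. They left open whether the true bound is linear.
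\textbf{Methodology/results.} We show that it is polynomially smaller than linear. A proper coloring is a rule that picks one product from each assortment, and we design such a rule with forests that resemble the binary choice forests of Chen, Gallego and Tang (2019). Under this rule, every vertex with at least $N/2$ ones has a certificate of size $O(N^{2/3}\log^{8/3}N)$. The same bound therefore holds for its sensitivity and block sensitivity. We also strengthen the lower bound. By extrapolating a rule to unseen assortments from their nearest neighbors, we show that some such vertex always has $\lfloor\sqrt{N/2}\rfloor$ sensitive zeros.
\textbf{Implications.} Arguments based on sensitivity or certificates cannot prove a lower bound above $\tilde O(N^{2/3})$ for finding a canonical one in a dense string. In the language of choice, context effects can make a decision polynomially more stable, in the worst case, than any preference ranking.
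\end{abstract}

\section{Introduction}\label{sec:intro}
A customer picks one product from an assortment that contains at least half of a catalog of $N$ products. With so many options available, one may hope that her decision is stable, in the sense that few products can change it by entering or leaving. A customer who follows a preference ranking is not stable. When she is shown the worse half of the catalog, every missing product would change her mind.

The same question arises in complexity theory. In the problem FIND1, an algorithm queries a string of $N$ bits, at least half of which are ones, and must return the position of a one. Random sampling needs a constant number of queries, but its answer changes from run to run. A \emph{pseudo-deterministic} algorithm must return a fixed canonical position with probability at least $2/3$. It therefore computes a rule that picks one element of every large set, and it needs many queries if that rule is unstable. Goldwasser, Impagliazzo, Pitassi and Santhanam (2021) formulated this as a coloring problem on the hypercube. They proved that every rule has block sensitivity $\Omega(\sqrt N)$ at some large set and left open whether $\Omega(N)$ holds. A positive answer would give the linear query lower bound that they conjectured for FIND1.

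In this paper, we answer the coloring question in the negative, with a polynomial margin. We take the viewpoint and language of choice from Chen, Gallego and Tang (2019). They regard assortments as corners of the hypercube and describe choice by a forest of trees that test which products are present. Such forests can express behavior that no ranking can, since the fate of a product may depend on products that are never purchased. Those authors use this freedom to fit data. Our stable rule has the same freedom.

We obtain three results. First, we construct a rule under which the choice from every large assortment is determined by the presence or absence of $O(N^{2/3}\log^{8/3}N)$ products (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The rule is a ranking preceded by a screening stage made of random forests. Second, we prove that under every rule, some large assortment has $\lfloor\sqrt{N/2}\rfloor$ missing products, each of which changes the choice when added (Theorem~\ref{thm:lower}). The proof resembles another idea of Chen, Gallego and Tang, the prediction of unseen assortments from their neighbors. Third, we extend the upper bound to every search problem that has an efficient zero-error query algorithm (Corollary~\ref{cor:search}).

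These results exclude a linear bound for the coloring problem, and any bound of the form $N^{1-o(1)}$. They do not identify the exact exponent, which lies between $1/2$ and $2/3$. They also do not give a pseudo-deterministic algorithm, because a short certificate may be expensive to find.

\subsection{Literature Review}\label{sec:literature}
We begin with pseudo-determinism. The notion is due to Gat and Goldwasser (2011), and its query complexity was first studied by Goldreich, Goldwasser and Ron (2013). Goldwasser et al.\ (2021) showed that FIND1 is complete for efficiently verifiable search problems that have efficient randomized algorithms. Their $\Omega(\sqrt N)$ bound combines Nullstellensatz degree with the sensitivity theorem of Huang (2019). Chattopadhyay, Dahiya and Mahajan (2023) simplified the resulting separation between randomness and pseudo-determinism. For the coloring problem, they also restricted blocks to flip bits in one direction only, and proved that one of the two directions gives block sensitivity $\Omega(N^{1/3})$. Recent work treats communication protocols (G\"o\"os et al.\ 2025) and quantum algorithms (Aaronson, Gur and Li 2026). We know of no published upper bound of order $o(N)$ for the coloring problem.

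Forests were proposed as models of irrational choice by Chen, Gallego and Tang (2019) and by Chen and Mi\v{s}i\'c (2022). Our rule maximizes a ranking over a consideration set, and a product can only lose consideration as the assortment grows. It is thus a model of limited consideration in the sense of Lleras et al.\ (2017).

Our proofs draw on earlier ideas in three places.
\begin{itemize}
\item \textbf{Random trees.} We approximate a threshold by a disjunction of random conjunctions, as in Talagrand (1996) and O'Donnell and Wimmer (2007).
\item \textbf{Certificates.} We disable almost all trees with a few offered products and treat the remaining trees one by one. This follows the ``everywhere almost-hittable'' hypergraphs of Balodis et al.\ (2021), the closest technical precedent. Their function may be left undefined on difficult inputs, whereas our rule must return an offered product from every assortment. The new ingredient that achieves this is a system of quotas at many scales, under which few products can be close to their quotas at the same time.
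\item \textbf{Extrapolation.} Gopalan et al.\ (2016) reconstruct a Boolean function from a Hamming ball by majority votes, assuming low sensitivity on the whole cube. We assume it only on the ball and show that the vote preserves it.
\end{itemize}
Table~\ref{tab:literature} lists the bounds for the coloring problem.

\begin{table}[h]
\centering\small
\caption{Bounds for the most stable rule on assortments of at least $N/2$ products.}\label{tab:literature}
\begin{tabular}{lll}
\hline
Paper & Measure & Bound\\
\hline
Goldwasser et al.\ (2021) & Block sensitivity & $\Omega(N^{1/2})$\\
Chattopadhyay et al.\ (2023) & One-directional block sensitivity & $\Omega(N^{1/3})$\\
This paper & Sensitivity to single additions & at least $\lfloor\sqrt{N/2}\rfloor$\\
This paper & Certificate size, hence all of the above & $O(N^{2/3}\log^{8/3}N)$\\
\hline
\end{tabular}
\end{table}

\section{Choice Functions and the Forest Rule}\label{sec:model}
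Let $[N]=\{1,\dots,N\}$. An assortment is a set $S\subseteq[N]$, identified with its indicator vector. A \textbf{choice function} assigns to each nonempty $S$ a product $f(S)\in S$, and we put $f(\emptyset)=0$. This is the same object as a proper coloring of the hypercube.

\begin{definition}\label{def:measures}
Fix a choice function $f$ and an assortment $S$.
\begin{enumerate}
\item A \emph{spoiler} of $S$ is a product $y\notin S$ with $f(S\cup\{y\})\ne f(S)$.
\item The \emph{block sensitivity} at $S$ is the largest number of pairwise disjoint sets $D\subseteq[N]$ with $f(S\ominus D)\neq f(S)$, where $\ominus$ denotes symmetric difference.
\item A \emph{certificate} for $S$ is a pair $P\subseteq S$, $A\subseteq[N]\setminus S$ such that $f(S')=f(S)$ whenever $P\subseteq S'\subseteq[N]\setminus A$. Its size is $|P|+|A|$.
\end{enumerate}
\end{definition}
Each set $D$ in the second item must meet $P\cup A$. Hence the number of spoilers is at most the block sensitivity, which is at most the size of any certificate. The \textbf{hypercube coloring problem} concerns
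\[
d(N)\triangleq\min_f\ \max_{|S|\ge N/2}\ \big(\text{block sensitivity of $f$ at $S$}\big).
\]
We allow $S\ominus D$ to have any size. Both of our bounds also hold if $S\ominus D$ must contain at least $N/2$ products.

Two unsuccessful rules motivate the construction.

\begin{example}\label{ex:gap}
Let $b=\lceil\sqrt N\rceil$. The customer considers product $j$ if none of the $b$ products just before it is offered. She buys the largest offered product that she considers. The smallest offered product is always considered, so this is a choice function. Suppose one of the last $b$ products is offered. Then there is a certificate of size $O(\sqrt N)$, consisting of the gap before the choice and a chain of offered products, at most $b$ apart, that runs from the choice to the end of the catalog. The rule fails on $S=\{1,\dots,\lceil N/2\rceil\}$, where every product beyond $\lceil N/2\rceil+b$ is a spoiler.
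\end{example}

\begin{example}\label{ex:quota}
Add a quota to Example~\ref{ex:gap}: product $j$ is considered only if at most $j/4$ earlier products are offered. When $|S|\ge N/2$, no product above the choice is now considered. However, showing that the chosen product meets its quota may require $\Omega(N)$ absent products.
\end{example}

We replace the exact quota by a forest of shallow random trees, so that one accepting tree proves that the quota is passed. Such a forest is unreliable when the count is slightly above the quota. To make this situation rare, we impose quotas on windows of many lengths and make them slightly stricter on shorter windows.

Let $N\ge16$ and $h=\lceil\log_2N\rceil$. The construction has one tunable parameter, an integer $g$ with $1\le g\le N/(16h)$. For $\ell=0,1,\dots$, set
\begin{equation}\label{eq:scales}
g_\ell=2^\ell g,\qquad L_\ell=16h\,g_\ell,\qquad \rho=\frac1{4L_0},\qquad \rho_\ell=\rho\Big(1+\frac\ell h\Big).
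\end{equation}
Let $H$ be the least $\ell$ with $L_\ell\ge N$. Since $L_H\le2N$, we have
\begin{equation}\label{eq:H}
2^H\le\frac N{8hg},\qquad H+1\le h,\qquad \rho\le\rho_\ell<2\rho\quad\text{for }0\le\ell\le H.
\end{equation}
The tolerance $\delta$ and the tree depth $a$ are
\begin{equation}\label{eq:tol}
\eta=\sqrt{hg/N},\qquad \delta=\eta\rho\le\rho,\qquad a=\lceil 7\ln N/\delta\rceil.
\end{equation}

\begin{definition}\label{def:screen}
A \emph{screen} of product $j\in[N]$ is a triple $\tau=(j,\ell,i)$, where $0\le\ell\le H$, the start $i$ is a multiple of $g_\ell$, and $0\le i<j\le i+L_\ell$. Its window, its quota, and its count under $S$ are
\[
W_\tau=\{i+1,\dots,j-1\},\qquad q_\tau=\rho_\ell\,(j-i),\qquad c_\tau(S)=|S\cap W_\tau|.
\]
\end{definition}
A product has at most $16h$ screens at each level, hence at most $16h^2$ screens. There are at most $N\cdot h\cdot N\le N^3$ screens in total. Algorithm~\ref{alg:forest} equips each of them with a forest.

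\begin{algorithm}[h]
\caption{The forest rule}\label{alg:forest}
\begin{algorithmic}[1]
\For{each screen $\tau=(j,\ell,i)$}
\State Set $m_\tau=\lceil 2N(1-q_\tau/L_\ell)^{-a}\rceil$
\For{each of $m_\tau$ trees, independently}
\State Draw $a$ numbers uniformly with replacement from $\{i+1,\dots,i+L_\ell\}$
\State Let the \emph{watch list} of the tree be the set of drawn numbers that lie in $W_\tau$
\EndFor
\EndFor
\State A tree \emph{accepts} $S$ if no product on its watch list belongs to $S$
\State A screen \emph{passes} under $S$ if at least one of its trees accepts $S$
\State A product, offered or not, is \emph{considered} under $S$ if all of its screens pass
\State Let $f(S)$ be the largest product of $S$ that is considered under $S$
\end{algorithmic}
\end{algorithm}

The trees are drawn once, after which $f$ is deterministic. A tree that accepts $S$ accepts every subset of $S$. Therefore, a product considered under $S$ is considered under every subset of $S$.

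\subsection{Interpretability}\label{sec:interpretability}
The customer prefers products with larger indices, but she overlooks a product when the shelf before it is too full. She judges fullness by spot checks. Each spot check is a binary choice tree of depth at most $a$, which goes through its watch list and rejects as soon as it finds an offered product. The rule is irrational, because adding an inferior product can hide the current choice. This property is also the source of stability: a few inferior products can hide almost all potential spoilers at once.

\section{Why Is the Forest Rule Stable?}\label{sec:theory}
A certificate has to show that the chosen product is considered and that no larger product is both offered and considered. The first task needs one tree per screen. The cost of the second depends on three factors.
\begin{enumerate}
\item How often does a forest pass a screen whose quota is clearly exceeded?
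\item How many products above the choice meet their quotas, or nearly meet them?
\item How many offered products are needed to make all the failing screens fail?
\end{enumerate}
We analyze them in turn, using the following classification. All proofs are in the Appendix.

\begin{definition}\label{def:status}
Under an assortment $S$, a screen $\tau$ of level $\ell$ is \emph{slack} if $c_\tau(S)\le q_\tau$, \emph{overloaded} if $c_\tau(S)>q_\tau+\delta L_\ell$, and \emph{tight} otherwise. A product is \emph{clear} if all its screens are slack, \emph{crowded} if one of its screens is overloaded, and \emph{borderline} otherwise.
\end{definition}
The classification depends on the counts only, and not on the trees.

\subsection{Sampling Error of the Trees}\label{sec:sampling}
An assortment can fool any given screen by avoiding one watch list. Our first result says that no assortment fools many trees relative to its own size.

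\begin{proposition}\label{prop:sampling}
With probability at least $0.99$, the following hold simultaneously for all $S\subseteq[N]$.
\begin{enumerate}
\item[(i)] Every screen that is slack under $S$ passes under $S$.
\item[(ii)] Among all trees of all screens that are overloaded under $S$, at most $|S|$ accept $S$.
\end{enumerate}
\end{proposition}
We call the forests \emph{accurate} when (i) and (ii) hold. Property (ii) is weak for a large assortment. In Section~\ref{sec:sketch} we apply it to a small subset.

\subsection{Products Above the Choice}\label{sec:above}
Along a run of absent products, the quotas grow and the counts do not. A clear product therefore passes its status on to the next product until an offered one is reached.

\begin{proposition}\label{prop:clear}
If the forests are accurate, then Algorithm~\ref{alg:forest} defines a choice function. Moreover, if $|S|\ge N/g$, then no product $j>f(S)$ is clear under $S$.
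\end{proposition}

Borderline products are the main difficulty. With a single quota, an assortment could grow at the same rate as the quota and keep most of the catalog borderline. The several scales prevent this. A screen of level $\ell$ stays tight only if products are offered at a rate close to $\rho_\ell$, and that rate soon overloads a screen of a lower level.

\begin{proposition}\label{prop:borderline}
Under every assortment, at most $384h^3\eta N+8N/g$ products are borderline.
\end{proposition}

\subsection{A Small Subset with the Same Consideration Set}\label{sec:sketch}
Once a window is overloaded, further products in it matter to very few trees. This allows us to thin any assortment without changing the answer of a single tree.

\begin{proposition}\label{prop:sketch}
Suppose the forests are accurate. Every assortment $S$ has a subset $R$ with $|R|\le4hN/g$ such that each tree accepts $R$ if and only if it accepts $S$. Moreover, at most $2hN/g$ products are both crowded and considered under $S$.
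\end{proposition}

\subsection{Combining the Bounds}\label{sec:combine}
The present part of the certificate consists of the chosen product and the set $R$. The absent part consists of one watch list for each screen of the chosen product, together with the considered products above it.

\begin{theorem}\label{thm:main}
Let $N\ge16$, $h=\lceil\log_2N\rceil$, and let $g$ be an integer with $1\le g\le N/(16h)$. With probability at least $0.99$, Algorithm~\ref{alg:forest} returns a choice function under which every assortment of at least $N/g$ products has a certificate $(P,A)$ with
\[
|P|\le\frac{4hN}g+1,\qquad |A|\le 7552\,h^{7/2}\sqrt{gN}+\frac{4hN}g .
\]
\end{theorem}

Taking $g=\lceil N^{1/3}h^{-5/3}\rceil$ balances the terms.

\begin{corollary}\label{cor:main}
There is a choice function under which every assortment of at least $N/2$ products has a certificate of size $O(N^{2/3}\log^{8/3}N)$. In particular,
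\[
d(N)=O(N^{2/3}\log^{8/3}N).
\]
\end{corollary}

The guarantee is not an average over assortments. At every large assortment, adding or removing a uniformly random product changes the choice with probability $\tilde O(N^{-1/3})$, where $\tilde O$ hides logarithmic factors. For a preference ranking, this probability is at least $1/2$ at the worst large assortment. The guarantee also extends well below half of the catalog, since $N/g=\tilde O(N^{2/3})$ offered products suffice.

\section{Limits and Implications of Stability}\label{sec:implications}
This section gives a lower bound for all choice functions and then applies both bounds to query complexity.

\subsection{Extrapolation to Unseen Assortments}\label{sec:lower}
Suppose a choice function has been observed only on large assortments. For an unseen assortment $S$ of the next smaller size, predict the most frequent choice among its nearest neighbors $S\cup\{y\}$. If every observed assortment has few spoilers, then the prediction is a member of $S$, and the same bound on spoilers holds at $S$. We can then repeat the step until a product is chosen from the empty assortment. This contradiction gives the following bound.

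\begin{theorem}\label{thm:lower}
Let $1\le k\le N-1$, and suppose $f(S)\in S$ is defined for all $S$ with $|S|\ge N-k$. Then one of these assortments has at least $\lfloor\sqrt k\rfloor$ spoilers. In particular, $d(N)\ge\lfloor\sqrt{N/2}\rfloor$ for $N\ge2$.
\end{theorem}

The proof uses only counting and does not rely on Huang's theorem. Because spoilers are single additions, it raises the one-directional bound of Chattopadhyay et al.\ (2023) from $\Omega(N^{1/3})$ to $\Omega(N^{1/2})$ and identifies the direction.

\subsection{Canonical Solutions of Search Problems}\label{sec:search}
A randomized algorithm that computes $f$ with error at most $1/3$ must query each spoiler of its input with probability at least $1/3$. This is the standard sensitivity argument of Nisan (1991). Theorem~\ref{thm:lower} thus shows that FIND1 needs $\Omega(\sqrt N)$ pseudo-deterministic queries even when the queries that return a one are free. Corollary~\ref{cor:main} shows that no argument which proceeds through the sensitivity, block sensitivity or certificate complexity of the canonical solution can exceed $\tilde O(N^{2/3})$.

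The same limit applies to other search problems, by the reduction with which Goldwasser et al.\ (2021) prove that FIND1 is complete. For a function of $n$ bits, a certificate at $x$ is a set of bits of $x$ that determines the value of the function.

\begin{corollary}\label{cor:search}
Consider a search problem on a set of inputs $X\subseteq\{0,1\}^n$. Suppose a randomized algorithm makes at most $q$ queries, never returns a wrong solution, and returns a solution with probability at least $2/3$ on each $x\in X$. Then one can assign a solution to each $x\in X$ so that the resulting function has a certificate of size $O(q\,n^{2/3}\log^{8/3}n)$ at every $x\in X$.
\end{corollary}

For example, take a formula in conjunctive normal form of constant width in which every assignment falsifies a constant fraction of the clauses. Sampling finds a falsified clause with $q=O(1)$ queries. Hence there is a canonical falsified clause that can be certified by $\tilde O(n^{2/3})$ variables.

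\section{Concluding Remarks}\label{sec:conclusion}
Viewing a proper coloring of the hypercube as a customer, we have built one from forests of presence tests and shown that
\[
\lfloor\sqrt{N/2}\rfloor\le d(N)\le O(N^{2/3}\log^{8/3}N).
\]
The coloring problem therefore has a polynomially sublinear answer. Several questions remain.
\begin{itemize}
\item What is the exponent of $d(N)$? Is it the same for spoilers, blocks and certificates?
\item Our forests are random and contain $\exp(\tilde O(N^{1/3}))$ trees. Is there an equally stable rule that can be evaluated in polynomial time?
\item Can some choice function be computed on large assortments with $N^{1-\Omega(1)}$ randomized queries?
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aaronson H, Gur T, Li J (2026) Pseudo-deterministic quantum algorithms. arXiv:2602.17647.
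\item Balodis K, Ben-David S, G\"o\"os M, Jain S, Kothari R (2021) Unambiguous DNFs and Alon--Saks--Seymour. \emph{Proc.\ FOCS}. arXiv:2102.08348.
\item Chattopadhyay A, Dahiya Y, Mahajan M (2023) Query complexity of search problems. \emph{Proc.\ MFCS}. ECCC TR23-039.
\item Chen N, Gallego G, Tang Z (2019) The use of binary choice forests to model and estimate discrete choices. arXiv:1908.01109.
\item Chen YC, Mi\v{s}i\'c VV (2022) Decision forest: A nonparametric approach to modeling irrational choice. \emph{Management Science}. arXiv:1904.11532.
\item Gat E, Goldwasser S (2011) Probabilistic search algorithms with unique answers and their cryptographic applications. ECCC TR11-136.
\item Goldreich O, Goldwasser S, Ron D (2013) On the possibilities and limitations of pseudodeterministic algorithms. \emph{Proc.\ ITCS}.
\item Goldwasser S, Impagliazzo R, Pitassi T, Santhanam R (2021) On the pseudo-deterministic query complexity of NP search problems. \emph{Proc.\ CCC}, 36:1--36:22.
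\item G\"o\"os M, Harms N, Riazanov A, Sofronova A, Sokolov D, Yuan W (2025) Pseudodeterministic communication complexity. arXiv:2511.04794.
\item Gopalan P, Nisan N, Servedio RA, Talwar K, Wigderson A (2016) Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. \emph{Proc.\ ITCS}, 59--70.
\item Huang H (2019) Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. \emph{Annals of Mathematics} 190(3):949--955.
\item Lleras JS, Masatlioglu Y, Nakajima D, Ozbay EY (2017) When more is less: Limited consideration. \emph{Journal of Economic Theory} 170:70--85.
\item Nisan N (1991) CREW PRAMs and decision trees. \emph{SIAM Journal on Computing} 20(6):999--1007.
\item O'Donnell R, Wimmer K (2007) Approximation by DNF: Examples and counterexamples. \emph{Proc.\ ICALP}.
\item Talagrand M (1996) How much are increasing sets positively correlated? \emph{Combinatorica} 16(2):243--258.
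\end{list}}

\appendix
\section{Proofs}\label{sec:proofs}
We use two consequences of \eqref{eq:scales}--\eqref{eq:tol} repeatedly. First, every screen $\tau$ of level $\ell$ satisfies
\begin{equation}\label{eq:cap}
0<q_\tau<q_\tau+\delta L_\ell\le3\rho L_\ell=\tfrac34\cdot2^\ell .
\end{equation}
Second, the starts of level $\ell\le H$ are the multiples of $g_\ell$ in $\{0,\dots,N-1\}$. Since $g_\ell\le N$, their number is
\begin{equation}\label{eq:starts}
\lceil N/g_\ell\rceil\le 2N/g_\ell .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Fix $S$ and a screen $\tau$ of level $\ell$. Write $c=c_\tau(S)$, $q=q_\tau$ and $L=L_\ell$, and note that $c<L$ and $q<L$. A tree of $\tau$ accepts $S$ exactly when all $a$ draws miss $S\cap W_\tau$. This has probability $(1-c/L)^a$, independently across all trees.

For (i), suppose $c\le q$. The probability that no tree of $\tau$ accepts $S$ is at most
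\[
\exp\big(-m_\tau(1-q/L)^a\big)\le e^{-2N}.
\]
There are $2^N$ assortments and at most $N^3\le2^N$ screens. Hence (i) fails with probability at most $(4/e^2)^N<10^{-4}$.

For (ii), suppose $c>q+\delta L$. Then
\[
\frac{1-c/L}{1-q/L}=1-\frac{c-q}{L-q}\le1-\delta .
\]
Since $m_\tau\le3N(1-q/L)^{-a}$, the expected number of trees of $\tau$ that accept $S$ is at most $3Ne^{-a\delta}\le3N^{-6}$.

Let $Y_S$ be the number of trees that accept $S$ and belong to screens overloaded under $S$. The set of these screens is not random. Thus $Y_S$ is a sum of independent indicators whose mean is at most $\mu\triangleq3N^{-3}$. A union bound over sets of $k+1$ trees gives $\Pr(Y_S\ge k+1)\le\mu^{k+1}$. At most $N^k$ assortments have size $k$, so (ii) fails with probability at most
\[
\sum_{k\ge0}N^k\mu^{k+1}\le2\mu\le\frac6{16^3}.
\]
The two failure probabilities add up to less than $0.01$.
\end{proof}

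\begin{proof}[Proof of Proposition~\ref{prop:clear}]
By property (i), every clear product is considered. The smallest product of a nonempty $S$ has count zero in all its screens, so it is clear. Hence $f(S)$ is well defined and belongs to $S$.

We claim that if $j<N$ is clear and $j\notin S$, then $j+1$ is clear. Take a screen $(j+1,\ell,i)$. If $i=j$, its window is empty and it is slack. If $i<j$, then $(j,\ell,i)$ is also a screen and is slack. Passing from $(j,\ell,i)$ to $(j+1,\ell,i)$ adds only the absent product $j$ to the window, and it increases the quota. This proves the claim.

Now let $|S|\ge N/g$, and suppose some $j>f(S)$ is clear. A clear product above $f(S)$ cannot belong to $S$, by the definition of $f$. Applying the claim repeatedly, we find that product $N$ is clear and $N\notin S$. Since $L_H\ge N$, the triple $(N,H,0)$ is a screen. Its count is $|S|\ge N/g\ge2^H$ by \eqref{eq:H}, which exceeds its quota by \eqref{eq:cap}. This contradicts the fact that $N$ is clear.
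\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:borderline}]
Fix $S$. For a level $\ell$ and a start $i$, let $J_{\ell,i}$ be the set of products $j$ that are not crowded and for which $(j,\ell,i)$ is a tight screen. Every borderline product belongs to one of these sets. By \eqref{eq:cap}, a tight screen of level $0$ would have an integer count in $(0,3/4]$, so $J_{0,i}$ is empty.

Fix $\ell\ge1$ and $i$. Take $j_1<j_2$ in $J_{\ell,i}$ with $u\triangleq j_2-j_1\le L_\ell/4$. We show that
\begin{equation}\label{eq:close}
u<3h\eta L_\ell .
\end{equation}
Let $v=|S\cap\{j_1,\dots,j_2-1\}|$. This is the difference between the counts of the tight screens $(j_2,\ell,i)$ and $(j_1,\ell,i)$. Therefore,
\begin{equation}\label{eq:v-lower}
v>\rho_\ell(j_2-i)-\big(\rho_\ell(j_1-i)+\delta L_\ell\big)=\rho_\ell u-\delta L_\ell .
\end{equation}

For an upper bound on $v$, let $k$ be the least level with $L_k\ge2u$. Since $L_{\ell-1}=L_\ell/2\ge2u$, we have $k\le\ell-1$. Let $i'$ be the largest multiple of $g_k$ that is smaller than $j_1$. Then $i'\ge0$ and $j_2-i'\le u+g_k\le L_k$. Hence $(j_2,k,i')$ is a screen, and its window contains $\{j_1,\dots,j_2-1\}$. It is not overloaded, because $j_2$ is not crowded. Therefore,
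\begin{equation}\label{eq:v-upper}
v\le\rho_k(u+g_k)+\delta L_k .
\end{equation}

If $k=0$, the right side of \eqref{eq:v-upper} is at most $2\rho L_0=1/2$. Then $v=0$, and \eqref{eq:v-lower} gives $u<\delta L_\ell/\rho=\eta L_\ell$.

If $k\ge1$, the minimality of $k$ gives $L_k<4u$. Thus $g_k<u/(4h)$ and $\rho_kg_k<\rho u/(2h)$. We also have $\rho_\ell-\rho_k\ge\rho/h$ and $L_k\le L_\ell/2$. Combining \eqref{eq:v-lower} and \eqref{eq:v-upper} yields
\[
\frac{\rho u}{2h}<(\rho_\ell-\rho_k)u-\rho_kg_k<\delta(L_\ell+L_k)\le\frac32\,\eta\rho L_\ell .
\]
So \eqref{eq:close} holds in both cases.

Divide $\{i+1,\dots,i+L_\ell\}$ into four intervals of $L_\ell/4$ integers. By \eqref{eq:close}, each contains at most $1+3h\eta L_\ell$ members of $J_{\ell,i}$. Hence $|J_{\ell,i}|\le4+192h^2\eta g_\ell$. By \eqref{eq:starts} and \eqref{eq:H}, the number of borderline products is at most
\[
\sum_{\ell=1}^H\frac{2N}{g_\ell}\big(4+192h^2\eta g_\ell\big)\le\frac{8N}g+384h^3\eta N.\qedhere
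\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
For each level $\ell$ and each start $i$ of that level, mark the $2^\ell$ smallest members of $S\cap\{i+1,\dots,i+L_\ell\}$, or all of them if there are fewer. Let $R_0\subseteq S$ be the set of marked products. By \eqref{eq:starts},
\[
|R_0|\le\sum_{\ell=0}^H\frac{2N}{g_\ell}\,2^\ell\le\frac{2hN}g .
\]
The window of a screen $\tau=(j,\ell,i)$ is an initial segment of $\{i+1,\dots,i+L_\ell\}$. Hence either $R_0\cap W_\tau=S\cap W_\tau$, or $c_\tau(R_0)\ge2^\ell$. In the second case $\tau$ is overloaded under $R_0$, by \eqref{eq:cap}. In particular, every screen overloaded under $S$ is overloaded under $R_0$.

Call a tree \emph{stray} if it accepts $R_0$ and its screen is overloaded under $R_0$. Property (ii), applied to $R_0$, shows that there are at most $|R_0|$ stray trees. For each stray tree that does not accept $S$, select one product of $S$ on its watch list. Let $R$ consist of $R_0$ and the selected products. Then $R_0\subseteq R\subseteq S$ and $|R|\le2|R_0|\le4hN/g$.

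A tree that accepts $S$ also accepts $R$. Conversely, suppose a tree of screen $\tau$ accepts $R$, and hence $R_0$. If $R_0\cap W_\tau=S\cap W_\tau$, the tree accepts $S$, because its watch list lies in $W_\tau$. Otherwise the tree is stray. If it did not accept $S$, then $R$ would contain a product on its watch list, which is impossible. This proves the first statement.

Finally, let $j$ be crowded and considered under $S$. Then some screen of $j$ is overloaded under $S$ and has a tree that accepts $S$. This screen is overloaded under $R_0$ and this tree accepts $R_0$, so the tree is stray. Different products have different trees. Hence there are at most $|R_0|\le2hN/g$ such products.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:sampling}, the forests are accurate with probability at least $0.99$, and we assume that they are. By Proposition~\ref{prop:clear}, $f$ is a choice function.

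Fix $S$ with $|S|\ge N/g$, and let $j^*=f(S)$. Take $R$ from Proposition~\ref{prop:sketch} and put $P=R\cup\{j^*\}$. For each screen of $j^*$, pick one tree that accepts $S$, and let $A_1$ be the union of their watch lists. Let $A_2$ be the set of products $j>j^*$ that are considered under $S$. Put $A=A_1\cup A_2$. Then $P\subseteq S$, and $A$ is disjoint from $S$.

We first verify that $(P,A)$ is a certificate. Let $P\subseteq S'\subseteq[N]\setminus A$. Product $j^*$ belongs to $S'$. It is considered under $S'$, because the picked trees accept $S'$. Now let $j>j^*$ be considered under $S'$. Since $R\subseteq S'$, it is considered under $R$. By Proposition~\ref{prop:sketch}, it is then considered under $S$. Thus $j\in A_2$, and so $j\notin S'$. It follows that $f(S')=j^*$.

It remains to bound the sizes. Proposition~\ref{prop:sketch} gives $|P|\le4hN/g+1$. Since $1/\rho=64hg$ and $\ln N\le0.7h$, we have $a\le448h^2g/\eta$. Therefore,
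\[
|A_1|\le16h^2a\le7168\,h^4g/\eta=7168\,h^{7/2}\sqrt{gN}.
\]
By Proposition~\ref{prop:clear}, every member of $A_2$ is borderline or crowded. Propositions~\ref{prop:borderline} and~\ref{prop:sketch}, together with $h\ge4$, give
\[
|A_2|\le384h^3\eta N+\frac{8N}g+\frac{2hN}g\le384\,h^{7/2}\sqrt{gN}+\frac{4hN}g .
\]
Adding the two bounds gives the stated bound on $|A|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $g=\lceil N^{1/3}h^{-5/3}\rceil$. For all large $N$ we have $2\le g\le N/(16h)$ and $g\le2N^{1/3}h^{-5/3}$. Theorem~\ref{thm:main} then applies to every $S$ with $|S|\ge N/2$. Both $hN/g$ and $h^{7/2}\sqrt{gN}$ are $O(N^{2/3}h^{8/3})$. The bound on $d(N)$ follows because the block sensitivity is at most the size of a certificate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s$ be the largest number of spoilers of an assortment with $|S|\ge N-k$. It suffices to show that $k<(s+1)^2$. Suppose instead that $k\ge(s+1)^2$. We prove by induction on $n=k,\dots,N$ that $f$ extends to all assortments missing at most $n$ products, in such a way that $f(S)\in S$ and $S$ has at most $s$ spoilers for each of them. The case $n=k$ holds by assumption. The case $n=N$ gives $f(\emptyset)\in\emptyset$, which is the desired contradiction.

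Let $n>k$, and let $S$ miss exactly $n$ products. Color each $y\notin S$ by $f(S\cup\{y\})$. Let $e$ be the number of unordered pairs of missing products that have different colors. For such a pair $\{y,y'\}$, the value $f(S\cup\{y,y'\})$ differs from at least one of the two colors. So $y'$ is a spoiler of $S\cup\{y\}$, or $y$ is a spoiler of $S\cup\{y'\}$. Each of the $n$ assortments $S\cup\{y\}$ has at most $s$ spoilers. Therefore,
\begin{equation}\label{eq:pairs}
e\le ns .
\end{equation}

Let the largest color class have $n-t$ members. Every missing product differs in color from at least $t$ others. Thus $e\ge nt/2$, and \eqref{eq:pairs} gives $t\le2s$. Since $n>(s+1)^2\ge4s$, we obtain $t<n/2$. If $t\ge s+1$, then counting the pairs with exactly one member in the largest class gives
\[
e\ge t(n-t)\ge(s+1)(n-s-1)=ns+n-(s+1)^2>ns,
\]
which contradicts \eqref{eq:pairs}. Hence $t\le s$.

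Define $f(S)$ to be the color of the largest class. Then $S$ has $t\le s$ spoilers. The class has at least $n-s\ge2$ members. For two of them, $y$ and $y'$, we have
\[
f(S)\in(S\cup\{y\})\cap(S\cup\{y'\})=S .
\]
Defining $f(S)$ does not affect the spoilers of larger assortments, so the induction is complete.

For the last statement, take $k=\lfloor N/2\rfloor$ and note that $\lfloor\sqrt{\lfloor N/2\rfloor}\rfloor=\lfloor\sqrt{N/2}\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:search}]
Draw $N=16n$ independent random seeds for the algorithm. For $x\in X$, let $S(x)\subseteq[N]$ be the set of indices of the seeds on which it returns a solution. Hoeffding's inequality gives
\[
\Pr\big(|S(x)|<N/2\big)\le e^{-N/18}<2^{-n}.
\]
We can therefore fix the seeds so that $|S(x)|\ge N/2$ for all $x\in X$.

Take $f$ from Corollary~\ref{cor:main}, and assign to $x$ the solution returned on seed $f(S(x))$. Let $(P,A)$ be the certificate for $S(x)$ constructed in the proof of Theorem~\ref{thm:main}, so that $f(S(x))\in P$. Fix all bits of $x$ that are queried on the seeds in $P\cup A$. There are at most $q(|P|+|A|)=O(q\,n^{2/3}\log^{8/3}n)$ of them.

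If $x'\in X$ agrees with $x$ on these bits, then the runs on these seeds are identical for $x$ and $x'$. Hence $P\subseteq S(x')\subseteq[N]\setminus A$, and $f(S(x'))=f(S(x))$. This seed belongs to $P$, so it returns the same solution on $x'$ as on $x$.
\end{proof}

\end{document}
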